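\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{A Sharp Sample Threshold for Full-Batch Gradient Flow\\ in Truncated Quadratic Single-Index Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kova\v{c}evi\'c, Ji, Wu, Soltanolkotabi and Mondelli recently separated full-batch gradient methods from one-pass SGD in a $d$-dimensional single-index model. When the quadratic activation is truncated at a large constant level $M$, they showed that spherical gradient flow on the correlation loss succeeds with $n\gtrsim M^{2.01}d$ samples. Without truncation, it fails for $n\ll d\log d$. We determine the sample complexity of this flow, including the leading constant: the transition occurs at
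\[
n=d\log\min\{M,d\},
\]
uniformly over all large $M\le\infty$. Above the threshold, the squared overlap with the target is $1-O(d/n)$. Below it, the squared overlap is $O(1/\log\min\{M,d\})$. We also prove that spherical gradient descent escapes its random initialization in $\Theta(\log d)$ steps once $n\gtrsim Md$, which answers a question of the same authors. Finally, for exact recovery with the squared loss, we reduce their sample size from $M^4d$ to $Md$, allow a step size independent of $M$ and, for a smooth truncation, remove the need for a small initialization.
\end{abstract}

\section{Introduction}

An algorithm that revisits its training set can succeed with fewer samples than one that sees each example once. It can also overfit a handful of atypical examples, since it meets them again at every step. The balance between the two effects can be studied precisely in the Gaussian single-index model, where one observes $n$ independent pairs
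\begin{equation}\label{eq:model}
x_i\sim\mathcal N(0,I_d),\qquad y_i=\sigma(\ip{x_i}{\ts}),\qquad \norm{\ts}=1,
\end{equation}
and seeks the direction $\ts$. For a quadratic activation $\sigma$, order $d$ samples identify $\ts$ \citep{mondelli}. One-pass spherical SGD with step size $O(1/d)$ needs order $d\log d$ samples, and this remains so if $\sigma$ is truncated at a fixed level \citep[Theorem 1.4]{benarous}.

\citet{source} exhibited both effects of data reuse in this model. Their main theorem concerns full-batch spherical gradient flow on the correlation loss, with the quadratic smoothly truncated at a large constant $M$. If $n\ge CM^4d$, the flow reaches overlap
\begin{equation}\label{eq:old}
1-C\big(e^{-M/2}+(d/n)^{1/5}\big)
\end{equation}
with $\ts$, and their Appendix C lowers the requirement to $n\ge CM^{2.01}d$. Without truncation, they show that the largest labels take over and the flow fails for $n=o(d\log d)$. They also prove exact recovery for gradient descent (GD) on the squared loss, with $n\ge CM^4d$ and an initialization of norm $d^{-15}$.

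The positive and negative results do not meet. The sufficient sample size exceeds $d\log d$ already for $M=\sqrt{\log d}$, and no lower bound is given for finite $M$. Moreover, the spherical analysis is asymptotic in time. We therefore ask two questions, both of which are raised in the conclusions of \citep{source}:
\begin{enumerate}
\item \emph{Where is the sample threshold of the full-batch flow, and what is its constant?}
\item \emph{How long do the dynamics take from an initialization of unit norm?}
\end{enumerate}

\subsection{Our contributions}

Our main result, Theorem \ref{thm:main} in Section \ref{sec:threshold}, answers the first question for large $M$. The model, loss, algorithm and initialization are those of \citep{source}. The level $M$ may be a constant, may grow with $d$, or may be infinite. Put $N=\min\{M,d\}$ and fix $\varepsilon>0$.
\begin{itemize}
\item If $n\ge(1+\varepsilon)d\log N$, the flow reaches squared overlap $1-O(d/n)$. This improves the dependence on $M$ exponentially. It also improves the exponent in \eqref{eq:old} from $1/5$ to $1$ and removes the term $e^{-M/2}$.
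\item If $2d\le n\le(1-\varepsilon)d\log N$, the limiting squared overlap is $O(1/\log N)$. Hence neither the logarithm nor its constant can be improved.
\end{itemize}
The earlier proof rests on a spectral gap that holds uniformly on the sphere. The gap estimate is false when $\log M\ll n/d\ll M$, and the flow succeeds there for a different reason. Samples with large labels do attract the iterate, but each of them stops pulling after a short displacement, because the activation saturates.

Section \ref{sec:time} addresses the second question. Theorem \ref{thm:time} shows that spherical GD with a constant step size escapes in $\Theta(\log d)$ steps as soon as $n\ge(1+\varepsilon)d\min\{M,\log d\}$. This covers all sample sizes for which \citep{source} proves recovery. Theorem \ref{thm:strong} gives exact recovery for the squared loss with $n\ge CMd$ and a step size independent of $M$.

\subsection{Related work}

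\paragraph{Spectral methods and landscapes.}
That a few large measurements can spoil the spectral estimator for phase retrieval, and that trimming them helps, was observed by \citet{chencandes}. For bounded preprocessing, the spectral transition is known exactly \citep{luli,mondelli}. Benign landscapes were established by \citet{sun} for the quartic loss with $d\,\mathrm{polylog}\,d$ samples, and by \citet{cai} for a smoothed amplitude loss with $O(d)$ samples. We follow this literature in testing the Hessian along $\ts$ and in using stable manifolds to exclude saddles \citep{lee2016}. Kac--Rice methods give information on local minima at a fixed ratio $n/d$ \citep{maillard,saeed}. Our threshold concerns a family of losses whose curvature is not bounded uniformly in $M$, and it is uniform between the proportional and the $d\log d$ regimes.

\paragraph{Data reuse from random initialization.}
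Repeating a batch can lower the information exponent \citep{dandi,lee2024}, but not below two for even activations. Trajectory analyses of randomly initialized GD for phase retrieval \citep{ccfm,han} require $n/d$ to diverge. At fixed $n/d$, \citet{mw} locate a spectral transition of the Hessian after a bounded number of GD steps, and leave its link with logarithmic time scales as a hypothesis. \citet{csx} prove sharp thresholds and logarithmic runtime for randomly initialized approximate message passing, which is a different algorithm. Our runtime proofs combine the two-point coupling of \citet{jin} with the invariant cones of hyperbolic dynamics \citep{katok}. The lower bound on the runtime uses the sign symmetry exploited in \citep{ccfm}.

\section{Problem setup}

\paragraph{Notation.}
We write $\Sph$ for the unit sphere, $\norm{\cdot}$ for the Euclidean and operator norms, and $\log$ for the natural logarithm. Throughout, $\delta=n/d$ and $N=\min\{M,d\}$. Positive constants $C,c$ may change between occurrences. They never depend on $n$, $d$ or $M$ unless a subscript says so.

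\paragraph{Activation.}
We use the smooth truncation of \citep{source}. Fix $c_\varphi>0$. For $M<\infty$, let $\varphi:[0,\infty)\to[0,1]$ be any $C^\infty$ function with $\varphi=1$ on $[0,M]$, $\varphi=0$ on $[2M,\infty)$ and $-c_\varphi/M\le\varphi'\le0$. For $M=\infty$, let $\varphi\equiv1$. Set
\begin{equation}\label{eq:sigma}
\sigma(z)=\int_0^{z^2}\varphi(s)\,ds,\qquad \bar M=\sup\sigma\in[M,2M].
\end{equation}

\paragraph{Recovery.}
The overlap of a unit vector $\theta$ is $|\ip{\theta}{\ts}|$. Weak recovery means that the overlap stays bounded away from zero as $d$ grows. Strong recovery means that the distance to $\{\pm\ts\}$ tends to zero.

\paragraph{Optimization algorithms.}
The empirical correlation loss is $-F$, and its negative spherical gradient is $V$, where
\[
F(\theta)=\frac1n\sum_{i=1}^n y_i\sigma(\ip{x_i}{\theta}),\qquad V(\theta)=(I-\theta\theta^\top)\nabla F(\theta).
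\]
Spherical gradient flow and spherical GD with step size $\eta$ are, respectively,
\begin{align}
\dot\theta(t)&=V(\theta(t)),\label{eq:flow}\\
\theta_{t+1}&=\frac{\theta_t+\eta V(\theta_t)}{\norm{\theta_t+\eta V(\theta_t)}}.\label{eq:sgd}
\end{align}
Euclidean GD on the squared loss is
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\widehat{\mathcal G}(\theta_t),\qquad
\widehat{\mathcal G}(\theta)=\frac1n\sum_{i=1}^n\big(\sigma(\ip{x_i}{\theta})-y_i\big)\sigma'(\ip{x_i}{\theta})\,x_i.
\end{equation}
Random initializations are independent of the data.

\section{The sample threshold of spherical gradient flow}\label{sec:threshold}

\begin{thm}\label{thm:main}
Fix $\varepsilon\in(0,1/2]$. There are $C,c>0$, depending only on $\varepsilon$ and $c_\varphi$, with the following property. Let $\sigma$ be as in \eqref{eq:sigma}, with $N=\min\{M,d\}\ge C$ and $n\ge2d$. With probability at least $1-Cd^{-c}$ over the data, for almost every $\theta(0)\in\Sph$, the flow \eqref{eq:flow} converges to a point $\theta_\infty$ such that:
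\begin{enumerate}
\item[(a)] if $n\ge(1+\varepsilon)\,d\log N$, then
\[
\ip{\theta_\infty}{\ts}^2\ge1-C\,\frac dn;
\]
\item[(b)] if $n\le(1-\varepsilon)\,d\log N$, then
\[
\ip{\theta_\infty}{\ts}^2\le\frac{Cn}{d\log^2N}\le\frac{C}{\log N}.
\]
\end{enumerate}
The same bounds hold at every local minimizer of the loss on $\Sph$. For $M<\infty$, the failure probability is also at most $C_Me^{-c_Md}$.
\end{thm}

For constant $M$, part (a) strengthens the main theorem of \citep{source} in sample size, accuracy and probability. The separation from one-pass SGD thus holds from $(1+\varepsilon)d\log M$ samples onwards. If $M=M_d\to\infty$ at any rate, the transition is all-or-nothing: the overlap tends to $1$ above the threshold and to $0$ below it. In particular, the threshold is $o(d\log d)$ exactly when $M=d^{o(1)}$. For $M=\infty$, it equals $d\log d$, whereas \citep{source} proved failure for $n=o(d\log d)$.

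The following heuristic explains the formula. The curvature of $F$ along $\ts$ is close to $6$. A sample with a large label $y_i$ creates curvature about $2(1+y_i/\delta)$ along $x_i$. It therefore competes with the signal when $y_i>2\delta$, and there are roughly $ne^{-\delta}$ such samples. Each of them saturates once $\theta$ has moved a distance of order $\sqrt{N/d}$ in its direction. Together they can absorb a squared norm of about $\delta Ne^{-\delta}$, which passes from large to small at $\delta\approx\log N$.

\medskip\noindent\emph{Proof sketch.}
At a stationary point, $\nabla F(\theta)=\lambda\theta$ for a multiplier $\lambda$. We show that $\ts$ is an approximate eigenvector of $\nabla^2F(\theta)$ with eigenvalue $6$, uniformly in $\theta$. This forces $(\lambda-6)\ip{\theta}{\ts}$ to be small.

Above the threshold, call a sample heavy if $y_i>(2-\varepsilon)\delta$. Heavy samples may dominate the Hessian, but their contribution to the \emph{gradient} is uniformly small. The other samples create curvature at most $6-\varepsilon$ orthogonally to $\ts$. Hence a stationary point is either close to $\pm\ts$, or close to the equator with $\lambda<6$. In the second case it is a saddle.

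Below the threshold, there are more competing samples than any unit vector can saturate. At every $\theta$, the remaining ones provide a tangent direction of curvature larger than $6$. So $\lambda>6$ at each local minimizer of the loss, and its overlap is small.

Finally, Sard's theorem shows that all stationary points are nondegenerate, so almost every trajectory converges to a local minimizer. The complete proof is in Appendix \ref{app:main}.\hfill$\qed$

\section{Iteration complexity and exact recovery}\label{sec:time}

\subsection{Spherical dynamics escape in logarithmic time}

Theorem \ref{thm:main} gives no rate of convergence. We obtain one when $n$ is large enough that no sample competes with the signal.

\begin{thm}\label{thm:time}
Fix $\varepsilon\in(0,1/2]$. There are $C,c>0$, depending only on $\varepsilon$ and $c_\varphi$, with the following property. Let $\sigma$ be as in \eqref{eq:sigma}, with $N\ge C$ and
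\[
n\ge(1+\varepsilon)\,d\min\{\bar M/2,\ \log d\}.
\]
Run \eqref{eq:sgd} with $0<\eta\le c$ from $\theta_0\sim\mathrm{Unif}(\Sph)$. For every $p\in(0,1)$, with probability at least $1-p-Cd^{-c}$,
\begin{align}
\ip{\theta_t}{\ts}^2&\ge1-Cd/n&&\text{for all }t\ge C\eta^{-1}\log(n/p),\label{eq:upper}\\
|\ip{\theta_t}{\ts}|&\le d^{-1/4}&&\text{for all }t\le c\,\eta^{-1}\log d.\label{eq:lower}
\end{align}
The same statements hold for the flow \eqref{eq:flow}, with the factors $\eta^{-1}$ deleted.
\end{thm}

As pointed out in \citep{source}, the obstacle to such a result is one of scale. Uniform concentration has an error of constant order, while the initial overlap has order $d^{-1/2}$. We avoid this comparison by following the difference between two trajectories. The error is then proportional to that difference.

\medskip\noindent\emph{Proof sketch.}
Take two initializations on the same meridian through $\ts$. While both trajectories remain near the equator, their difference stays in a cone around $\ts$ and grows geometrically. On each meridian, the initializations that stay near the equator for $T$ steps therefore form a set of diameter $e^{-c\eta T}$. The initial overlap has density at most $\sqrt d$, so $T\asymp\eta^{-1}\log d$ steps suffice to escape. Away from the equator, the overlap has a deterministic drift. For \eqref{eq:lower}, we compare with a trajectory that does not depend on the signs of $\ip{x_i}{\ts}$. See Appendix \ref{app:time}.\hfill$\qed$

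\subsection{Exact recovery from $O(Md)$ samples}

For the squared loss, \citep{source} works with the hard truncation $\sigma(z)=\min\{z^2,M\}$, for which we set $\sigma'(z)=2z\one\{z^2\le M\}$. We treat both truncations.

\begin{thm}\label{thm:strong}
There are $C,c>0$, depending only on $c_\varphi$, with the following property. Let $d\ge C$, $C\le M<\infty$, $n\ge CMd$ and $0<\eta\le c$. Run \eqref{eq:gd} from $\theta_0\sim\mathrm{Unif}(r_0\Sph)$, and assume that either
\begin{enumerate}
\item[(a)] $\sigma$ is the smooth truncation \eqref{eq:sigma} and $0<r_0\le2$; or
\item[(b)] $\sigma$ is the hard truncation, $0<r_0\le d^{-7}$ and $n\le e^d$.
\end{enumerate}
Then, with probability at least $1-2/d^2$,
\[
\min_{s=\pm1}\norm{\theta_t-s\ts}^2\le(1-\eta)^{t-\bar t}\qquad\text{for all }t\ge\bar t:=C\eta^{-1}\log(d/r_0).
\]
\end{thm}

The corresponding result in \citep[Section 4]{source} assumes $n\ge CM^4d$, $\eta\le c/M^2$ and $r_0=d^{-15}$. Case (b) saves a factor $M^3$ in samples and a factor $M^2$ in iterations. Case (a) includes the usual initialization $r_0=1$, for which the reduction to a power method used in \citep{stoger,source} is unavailable.

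\medskip\noindent\emph{Proof sketch.}
We bound the contribution of the samples with $\ip{x_i}{\theta}^2>b$ separately for every level $b$, and integrate over $b\le M$. For $n\ge CMd$, this shows that $\widehat{\mathcal G}$ is a small relative perturbation of the population gradient of untruncated phase retrieval. The two-point argument then gives escape from the equator. After that, the angle contracts, the norm approaches one, and the iteration becomes a contraction towards $\pm\ts$. See Appendix \ref{app:strong}.\hfill$\qed$

\section{Concluding remarks}

A single formula, $n=d\log\min\{M,d\}$, governs spherical gradient flow on the correlation loss from a large constant truncation to no truncation at all. The threshold is set by the total norm that atypical samples can absorb, and it can lie far below the point at which they stop dominating the Hessian.

Three questions are left open. First, we do not bound the runtime when $n/d$ lies between $\log N$ and $\min\{\bar M/2,\log d\}$. In that range the signal is not the most unstable direction, and our cone argument does not apply. Second, for fixed $M$, Theorem \ref{thm:main}(b) bounds the squared overlap by $C/\log M$ but does not show that it vanishes as $d\to\infty$. Third, we have not proved that the linear dependence on $M$ in Theorem \ref{thm:strong} is necessary.

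\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $v\in\R^d$, put $v_\parallel=\ip{v}{\ts}$ and $v_\perp=v-v_\parallel\ts$. We decompose
\[
x_i=z_i\ts+g_i,\qquad \theta=m\ts+u,\qquad h_i=\ip{x_i}{\theta}=mz_i+\ip{g_i}{u},
\]
with $g_i,u\perp\ts$. The $g_i$ are standard Gaussian vectors in $(\ts)^\perp$, independent of the $z_i$. Let $X$ have rows $x_i^\top$, and let $\En$ denote the sample average. Write
\[
H(\theta)=\nabla^2F(\theta)=\frac1n\sum_iy_i\sigma''(h_i)x_ix_i^\top,\qquad \lambda(\theta)=\ip{\theta}{\nabla F(\theta)}\ge0.
\]
We call $\theta\in\Sph$ \emph{stable} if
\begin{equation}\label{eq:stable}
\nabla F(\theta)=\lambda(\theta)\theta\qquad\text{and}\qquad v^\top H(\theta)v\le\lambda(\theta)\norm v^2\quad\text{for all }v\perp\theta.
\end{equation}
Every local minimizer of the loss $-F$ on $\Sph$ is stable.

Let $\beta=2+8c_\varphi$. Since $\sigma'(z)=2z\varphi(z^2)$ and $\sigma''(z)=2\varphi(z^2)+4z^2\varphi'(z^2)$, we have
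\begin{equation}\label{eq:props}
0\le\sigma(z)\le\min\{z^2,2M\},\qquad \sigma'(z)^2\le4\min\{z^2,2M\},\qquad 2-\beta\le\sigma''(z)\le2.
\end{equation}
Moreover, $\sigma''(z)=2$ for $z^2\le M$ and $\sigma''(z)=0$ for $z^2\ge2M$.

An event is \emph{likely} if its complement has probability at most $Cd^{-c}$ and, when $M<\infty$, also at most $C_Me^{-c_Md}$. Auxiliary tolerances are fixed first, in terms of $\varepsilon$ and $c_\varphi$, and $N$ is then taken large enough.

We use three standard facts. Let $\Gamma$ be a $j\times k$ standard Gaussian matrix with rows $\gamma_i^\top$, and let $t\ge0$.
\begin{enumerate}
\item[(G1)] For a fixed matrix $A$, $\norm{A\Gamma}\le\norm A_F+\norm A(\sqrt k+t)$ with probability at least $1-e^{-t^2/2}$. This is \citep[Proposition 10.1]{hmt} together with Gaussian concentration.
\item[(G2)] If $k\le j$, the least singular value of $\Gamma$ is at least $\sqrt j-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem II.13]{ds}.
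\item[(G3)] For fixed $a_i\in[0,B]$ and $k+t\le j$, we have $\norm{j^{-1}\sum_ia_i(\gamma_i\gamma_i^\top-I)}\le CB\sqrt{(k+t)/j}$ with probability at least $1-2e^{-t}$. This is Bernstein's inequality on a $1/4$-net, as in \citep[Theorem 4.6.1]{hdp}.
\end{enumerate}
As $n\ge2d$, the event $\norm X\le2\sqrt n$ is likely by (G1), and we work on it. Then, for all real $a_1,\dots,a_n$ and all $\norm\theta\le1$,
\begin{equation}\label{eq:basic}
\Big\|\frac1n\sum_ia_ix_i\Big\|\le2\Big(\frac1n\sum_ia_i^2\Big)^{1/2},\qquad |S(\theta)|\le\frac{4n}{N},\quad\text{where }S(\theta)=\{i:h_i^2\ge M\}.
\end{equation}

\subsection{The Hessian along the signal}

\begin{lemma}\label{lem:signal}
Fix $\zeta\in(0,1]$, let $N$ be large, and put $a=2\En[yz^2]$. It is likely that $|a-6|\le\zeta/2$, that $\En[y^2z^2]\le16$, and that for all $\norm\theta\le1$,
\[
\max\big\{\norm{H(\theta)\ts-a\ts},\ |\ip{\ts}{\nabla F(\theta)}-am|\big\}\le16\,\delta^{-1/2}+5\beta N^{-1/4}.
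\]
\end{lemma}

\begin{proof}
We have $\E[yz^2]\to3$ as $M\to\infty$, and $\E[y^2z^2]\le\E z^6=15$. Since $y^2z^2\le z^6$, the first two moments of $y^2z^2\one\{y^2z^2>\sqrt N\}$ are at most $C/N^2$. By Chebyshev's inequality, with probability $1-C/n$,
\[
|a-6|\le\zeta/2,\qquad\En[y^2z^2]\le16,\qquad\En\big[y^2z^2\one\{y^2z^2>\sqrt N\}\big]\le N^{-1/2}.
\]
For finite $M$, all summands are bounded by $4M^2z^2$, so Bernstein's inequality gives failure probability $Ce^{-c_Mn}$. Now write
\[
H(\theta)\ts-a\ts=\frac2n\sum_iy_iz_ig_i+\frac1n\sum_{i\in S(\theta)}(\sigma''(h_i)-2)y_iz_ix_i.
\]
Given the $z_i$, the first term is a centered Gaussian vector with covariance at most $(64/n)I$. Its norm is at most $16\delta^{-1/2}$ with probability $1-e^{-d/2}$. By \eqref{eq:basic}, the second term has norm at most
\[
2\beta\big(\sqrt N\,|S(\theta)|/n+N^{-1/2}\big)^{1/2}\le5\beta N^{-1/4}.
\]
The gradient bound follows from $\ip{\ts}{\nabla F(\theta)}=\int_0^1\ip{H(s\theta)\ts}{\theta}\,ds$, which holds because $\nabla F(0)=0$.
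\end{proof}

\subsection{The landscape above the threshold}\label{app:above}

In this subsection, $\delta\ge(1+\varepsilon)\log N$. Put $K=(2-\varepsilon)\delta$. A sample is \emph{light} if $y_i\le K$ and \emph{heavy} otherwise. Since $\varepsilon\le1/2$,
\begin{equation}\label{eq:exp}
Ne^{-K/2}\le\exp\Big(\frac{\delta}{1+\varepsilon}-\Big(1-\frac\varepsilon2\Big)\delta\Big)\le e^{-\varepsilon\delta/6}.
\end{equation}

\begin{lemma}\label{lem:split}
For large $N$, it is likely that
\begin{align}
\frac1n\sum_{i\ \mathrm{light}}y_i\ip{g_i}{v}^2&\le\Big(3-\frac\varepsilon2\Big)\norm v^2\qquad\text{for all }v,\label{eq:light}\\
\frac1n\sum_{i\ \mathrm{heavy}}y_i^2\min\{\norm{x_i}^2,2M\}&\le\frac1\delta.\label{eq:heavy}
\end{align}
\end{lemma}

\begin{proof}
Put $B=\delta^{1/4}$ and $\varepsilon'=\varepsilon/100$. As $\delta$ is large and $0\le y\le z^2$, Bernstein's inequality shows that $\En y\le1+\varepsilon/8$ and $\En[y\one\{y>B\}]\le\varepsilon'^2$ are likely. Condition on such $z_i$. By (G3) with $t=d$,
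\[
\Big\|\frac1n\sum_{y_i\le B}y_ig_ig_i^\top\Big\|\le1+\frac\varepsilon8+C\delta^{-1/4}\le1+\frac\varepsilon4.
\]
Next apply (G1) with $t=\varepsilon'\sqrt d$ and $A=\mathrm{diag}\big(\sqrt{y_i/n}\,\one\{B<y_i\le K\}\big)$. Here $\norm A_F\le\varepsilon'$ and $\norm A^2\le K/n$, so
\[
\Big\|\frac1n\sum_{B<y_i\le K}y_ig_ig_i^\top\Big\|\le\big(\varepsilon'+(1+\varepsilon')\sqrt{2-\varepsilon}\big)^2\le2-\frac{3\varepsilon}4.
\]
Both bounds hold with probability $1-Ce^{-cd}$, and their sum gives \eqref{eq:light}.

For \eqref{eq:heavy}, let $Y=y^2\min\{\norm x^2,2M\}\one\{y>K\}$. For $j=1,2$, we have $\E[\min\{\norm x^2,2M\}^j\mid z]\le CN^j(1+z^2)^j$. Hence, by \eqref{eq:exp},
\[
\E Y^j\le CN^j\,\E\big[(1+z^2)^6\one\{z^2>K\}\big]\le CN^j\delta^6e^{-K/2}\le CN^{j-1}\delta^6e^{-\varepsilon\delta/6}.
\]
In particular, $\E Y\le1/(2\delta)$. Chebyshev's inequality, $\delta\ge\log N$ and $N\le d$ give
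\[
\Pp(\En Y>1/\delta)\le\frac{4\delta^2\,\E Y^2}{n}\le\frac{CNe^{-\varepsilon\delta/7}}{d}\le\frac{CN^{1-\varepsilon/7}}{d}\le Cd^{-\varepsilon/7}.
\]
For finite $M$, either $K\ge2M$ and $Y=0$, or $\delta<2M$. In the second case we use $0\le Y\le8M^3$, and Hoeffding's inequality gives the bound $e^{-c_Mn}$.
\end{proof}

The next lemma is where the saturation of the activation is used.

\begin{lemma}\label{lem:perp}
Let $\rho=(8\beta+4)\delta^{-1/2}$. For large $N$, it is likely that for all $\theta\in\Sph$,
\[
\ip{u}{\nabla F(\theta)}\le(6-\varepsilon)\norm u^2+\rho\norm u,\qquad|\theta^\top H(\theta)\theta|\le8\beta.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:props}, \eqref{eq:basic}, \eqref{eq:heavy} and $h_i^2\le\norm{x_i}^2$, the heavy samples contribute a vector of norm at most $4\delta^{-1/2}$ to $\nabla F(\theta)$.

Put $w_i=\ip{g_i}{u}$. Since $\sigma''\le2$, we have $\sigma'(mz_i+w_i)w_i\le\sigma'(mz_i)w_i+2w_i^2$. By \eqref{eq:light}, the light samples thus contribute at most $\ip{q(m)}{u}+(6-\varepsilon)\norm u^2$ to $\ip{u}{\nabla F(\theta)}$, where
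\[
q(s)=\frac1n\sum_{i\ \mathrm{light}}y_i\sigma'(sz_i)g_i.
\]
The function $q$ is odd, so $\sup_{|s|\le1}\norm{q(s)}\le J:=\int_0^1\norm{q'(s)}\,ds$. Condition on $z_i$ with $\En[y^2z^2]\le16$. Then each $q'(s)$ is a linear combination of the $g_i$ whose coefficient vector has norm at most $4\beta/\sqrt n$. Therefore $J$ has mean at most $4\beta\delta^{-1/2}$ and is a $4\beta/\sqrt n$-Lipschitz function of $(g_i)_i$. So $J\le8\beta\delta^{-1/2}$ with probability $1-e^{-d/2}$, which proves the first claim.

For the second claim, $|\theta^\top H(\theta)\theta|\le\beta\,\En[y\min\{h^2,2M\}]$. Using $h_i^2\le2m^2z_i^2+2w_i^2$, the light samples contribute at most $am^2+6\norm u^2\le7$ to this average. The heavy samples have $y_i\le y_i^2$, so they contribute at most $1/\delta\le1$.
\end{proof}

We now fix a constant $0<\nu\le\varepsilon/(200\beta)$ and put $\zeta=\varepsilon\nu/2$. For large $N$ we have $\rho\le\zeta/4$, and Lemma \ref{lem:signal} gives
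\begin{equation}\label{eq:six}
\norm{H(\theta)\ts-6\ts}\le\zeta,\qquad|\ip{\ts}{\nabla F(\theta)}-6m|\le\zeta\qquad(\norm\theta\le1).
\end{equation}

\begin{proposition}\label{prop:above}
It is likely that, for all $\theta\in\Sph$,
\begin{align}
\mathrm{sign}(m)\,V(\theta)_\parallel&\ge\zeta\norm u^2-\rho\norm u&&\text{if }|m|\ge\nu,\label{eq:drift}\\
\lambda(\theta)&\le6-3\varepsilon/4&&\text{if }|m|\le\nu,\label{eq:lam}
\end{align}
and that every stable point satisfies $1-m^2\le C/\delta$.
\end{proposition}

\begin{proof}
As $F$ is even, we may assume $m\ge0$. From $\lambda=m\ip{\ts}{\nabla F}+\ip{u}{\nabla F}$, \eqref{eq:six} and Lemma \ref{lem:perp}, we get
\[
V_\parallel=\norm u^2\ip{\ts}{\nabla F}-m\ip{u}{\nabla F}\ge(\varepsilon m-\zeta)\norm u^2-\rho\norm u,
\qquad
\lambda\le6m^2+\zeta+6-\varepsilon+\rho.
\]
These imply \eqref{eq:drift} and \eqref{eq:lam}. If $m\le\nu$, the tangent vector $v=\ts-m\theta$ has $\norm v\le1$ and
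\[
v^\top Hv=\ip{\ts}{H\ts}-2m\ip{\theta}{H\ts}+m^2\theta^\top H\theta\ge6-\zeta-14\nu-8\beta\nu^2\ge6-\frac\varepsilon4>\lambda\norm v^2.
\]
So a stable point has $m>\nu$. At such a point $V=0$, and \eqref{eq:drift} gives $1-m^2=\norm u^2\le\rho^2/\zeta^2$.
\end{proof}

\subsection{The landscape below the threshold}

\begin{proposition}\label{prop:below}
Let $2\le\delta\le(1-\varepsilon)\log N$, with $N$ large. It is likely that every stable point satisfies $m^2\le C\delta/\log^2N$.
\end{proposition}

\begin{proof}
In this proof, put
\[
K=(2-\varepsilon)\log N,\qquad\zeta=\varepsilon/7,\qquad k=\lceil4n/N\rceil+2.
\]
Then $K\le M$ and $k\le6n/N\le6d\log N/N$. In particular, $k/d$ and $k/n$ tend to zero as $N\to\infty$.

\emph{A subspace of large curvature.}
The Gaussian tail gives $\Pp(y\ge K)=\Pp(z^2\ge K)\ge N^{-1+\varepsilon/3}$ for large $N$. The expected number of labels that are at least $K$ thus exceeds $2k$. By Chernoff's bound, there are at least $k$ of them except with probability $\exp(-nN^{-1+\varepsilon/3}/8)$. Since $N\le d$ and $N\le M$, this event is likely. For a large enough constant $B=B(\zeta)$, the event $\En[y\one\{y\le B\}]\ge1-\zeta/2$ is also likely, and $B<K$ for large $N$.

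Condition on such $z_i$. Let $I$ consist of the first $k$ indices with $y_i\ge K$, and let $\mathcal U=\mathrm{span}\{g_i:i\in I\}$. Almost surely, $\dim\mathcal U=k$. By (G2) with $t=\zeta\sqrt d/4$, it is likely that
\[
\sum_{i\in I}\ip{g_i}{v}^2\ge(1-\zeta)d\qquad\text{for all unit }v\in\mathcal U.
\]
The vectors $g_i$ with $y_i\le B$ are independent of $\mathcal U$. Apply (G3) to their projections on $\mathcal U$, with $t=cn$ for a small $c=c(\zeta)$. It follows that
\[
\frac1n\sum_{y_i\le B}y_i\ip{g_i}{v}^2\ge1-\zeta\qquad\text{for all unit }v\in\mathcal U
\]
is likely. The two index sets are disjoint and $\mathcal U\perp\ts$, so
\begin{equation}\label{eq:subspace}
\frac1n\sum_{i=1}^ny_i\ip{x_i}{v}^2\ge(1-\zeta)\Big(1+\frac K\delta\Big)\qquad\text{for all unit }v\in\mathcal U.
\end{equation}

\emph{The multiplier at a stable point.}
Let $\theta$ be stable. By \eqref{eq:basic}, $|S(\theta)|+1<k$. Hence there is a unit vector $v\in\mathcal U$ orthogonal to $\theta$ and to every $x_i$ with $i\in S(\theta)$. Outside $S(\theta)$ we have $\sigma''(h_i)=2$. Therefore \eqref{eq:stable} and \eqref{eq:subspace} give
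\[
\lambda\ge v^\top H(\theta)v=\frac2n\sum_iy_i\ip{x_i}{v}^2\ge2(1-\zeta)\Big(1+\frac K\delta\Big).
\]
Put $R=\log N/\delta\ge1/(1-\varepsilon)$. Then $K/\delta-2\ge\varepsilon R$ and $1+K/\delta\le3R$. With $a$ as in Lemma \ref{lem:signal},
\[
\lambda-a\ge2\varepsilon R-6\zeta R-\zeta\ge\varepsilon R.
\]
On the other hand, $\lambda m=\ip{\ts}{\nabla F(\theta)}$. Lemma \ref{lem:signal} and $\delta\le\sqrt N$ then give $(\lambda-a)|m|\le C\delta^{-1/2}$. Hence $|m|\le C\sqrt\delta/\log N$.
\end{proof}

\subsection{Convergence of the flow}

Monotonicity of the loss does not by itself force a smooth gradient flow to converge. We obtain convergence from nondegeneracy.

\begin{proposition}\label{prop:morse}
Let $n\ge2d$ and $N\ge16$. For almost every $X$ with $\norm X\le2\sqrt n$, the flow \eqref{eq:flow} converges to a stable point from almost every initialization.
\end{proposition}

\begin{proof}
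Regard $V$ as a smooth function of $(\theta,X)\in\Sph\times\R^{n\times d}$, with the labels determined by $X$. Let $\Omega$ be the open set of pairs for which some index $i$ has $0<z_i^2<M$ and $0<h_i^2<M$. Near such a pair, the $i$-th term of $\nabla F$ equals $(2/n)f(x_i)x_i$, where $f(x)=\ip{x}{\ts}^2\ip{x}{\theta}$. As $f$ is homogeneous of degree three, the Jacobian of $x\mapsto f(x)x$ has determinant
\[
\det(fI+x\nabla f^\top)=f^{d-1}\big(f+\ip{x}{\nabla f}\big)=4f^d,
\]
which is nonzero at $x_i$. So the derivative of $V$ with respect to $X$ maps onto $\theta^\perp$ everywhere on $\Omega$. The zero set of $V$ in $\Omega$ is therefore a smooth manifold of dimension $nd$. By Sard's theorem, almost every $X$ is a regular value of the projection of this manifold to $\R^{n\times d}$. For such $X$, the spherical Hessian is invertible at every stationary point $\theta$ with $(\theta,X)\in\Omega$.

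For almost every $X$, all $z_i$ are nonzero and any $d$ rows are linearly independent. Then, for each unit $\theta$, at most $d-1$ of the $h_i$ vanish. Also $|S(\theta)\cup S(\ts)|\le8n/N\le n/2$. Since $d-1+n/2<n$, we have $(\theta,X)\in\Omega$ for every $\theta\in\Sph$.

Thus all stationary points are nondegenerate, and there are finitely many. The limit set of a gradient trajectory on a compact manifold is connected and consists of stationary points, so each trajectory converges. A stationary point that is not stable is a hyperbolic equilibrium with an expanding direction. By the stable manifold theorem \citep{katok}, the points converging to it form an immersed submanifold of dimension less than $d-1$, which is a null set.
\end{proof}

\subsection{Concluding the argument}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:above} and \ref{prop:below} give (a) and (b) at all stable points, on a likely event. These points include all local minimizers and, by Proposition \ref{prop:morse}, the limit of almost every trajectory.
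\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

\subsection{A two-point expansion estimate}

\begin{lemma}\label{lem:cone}
Let $0<\gamma\le\Lambda$ and $0<\eta\le\gamma/(20\Lambda^2)$. Suppose that $|\Delta_\parallel|\ge\norm\Delta/2>0$, that $\norm W\le\Lambda\norm\Delta$, and that for some $b\in\R$,
\begin{equation}\label{eq:cone}
|W_\parallel-b\Delta_\parallel|\le\frac\gamma{20}\norm\Delta,\qquad
\ip{\Delta}{W}\le\Big(b+\frac\gamma{20}\Big)\norm\Delta^2-\gamma\norm{\Delta_\perp}^2.
\end{equation}
Then $\Delta^+=\Delta+\eta W$ satisfies $|\Delta^+_\parallel|\ge\norm{\Delta^+}/2$ and $|\Delta^+_\parallel|\ge e^{\eta(b-\gamma/2)}|\Delta_\parallel|$.
\end{lemma}

\begin{proof}
The number $x=\eta W_\parallel/\Delta_\parallel$ satisfies $|x|\le2\eta\Lambda\le1/10$, $x\ge\eta(b-\gamma/10)$ and $x^2\le\eta\gamma/5$. Hence
\[
\log\frac{|\Delta^+_\parallel|}{|\Delta_\parallel|}\ge x-x^2\ge\eta\Big(b-\frac{3\gamma}{10}\Big),
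\]
which gives the second claim. Let $s=|\Delta_\parallel|/\norm\Delta$, and define $s^+$ likewise. Expanding $\norm{\Delta^+}^2$ and using $\log(1+t)\le t$ gives
\[
\log\frac{\norm{\Delta^+}}{\norm\Delta}\le\eta\Big(b+\frac\gamma{10}-\gamma(1-s^2)\Big).
\]
Thus $\log(s^+/s)\ge\eta\gamma(3/5-s^2)$. If $s\le3/4$, then $s^+\ge s\ge1/2$. Otherwise $s^+\ge\frac34e^{-\eta\gamma}>1/2$.
\end{proof}

We will pair this lemma with two elementary facts. Write a uniform point of $r_0\Sph$ as
\begin{equation}\label{eq:init}
\theta_0=m_0\ts+\sqrt{r_0^2-m_0^2}\;\omega,\qquad\omega\perp\ts,\quad\norm\omega=1.
\end{equation}
First, for $d\ge3$, $m_0$ is independent of $\omega$ and has density at most $\sqrt d/r_0$. Second, if two such points share $\omega$ and have $|m_0|,|m_0'|\le r_0/2$, then their difference $\Delta$ satisfies $|\Delta_\parallel|\ge\norm\Delta/2$.

\subsection{Escape from the equator}

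Since $\bar M/2\ge\log M$, we have $\delta\ge(1+\varepsilon)\log N$. So Appendix \ref{app:above} applies, and we keep its notation.

With probability $1-Cd^{-c}$ there are no heavy samples. Indeed, if $\delta\ge(1+\varepsilon)\bar M/2$, then $K\ge\bar M$. Otherwise $\delta\ge(1+\varepsilon)\log d$, and the computation \eqref{eq:exp}, with $d$ in place of $N$, bounds the probability of a heavy sample by $2ne^{-K/2}\le2\delta e^{-\varepsilon\delta/6}\le Cd^{-c}$.

On this event, \eqref{eq:light} covers all samples. Together with \eqref{eq:props} and \eqref{eq:six}, it gives, for all $\norm\theta\le1$ and all $v$,
\begin{equation}\label{eq:gap}
\norm{H(\theta)}\le7\beta,\qquad v^\top H(\theta)v\le(6+3\zeta)\norm v^2-\varepsilon\norm{v_\perp}^2.
\end{equation}
The update \eqref{eq:sgd} can be written as
\[
\theta\mapsto\theta+\eta V(\theta)+\eta^2R(\theta),\qquad R=\eta^{-2}\big((1+\eta^2\norm V^2)^{-1/2}-1\big)(\theta+\eta V).
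\]
By \eqref{eq:gap} and $\nabla F(0)=0$, there is $\Lambda\ge1$, depending only on $\beta$, such that $\lambda$, $V$ and $R$ are bounded by $\Lambda/2$ and $\Lambda/2$-Lipschitz on $\Sph$, for all $\eta\le1$.

Let $\theta,\theta'\in\Sph$ lie in the band $\{|m|\le\nu\}$. Put $\Delta=\theta-\theta'$ and $\bar\theta=(\theta+\theta')/2$, so that $\ip{\Delta}{\bar\theta}=0$ and $|\bar\theta_\parallel|\le\nu$. Let $\bar H$ be the average of $H$ over the segment from $\theta'$ to $\theta$, and let $\bar\lambda=(\lambda(\theta)+\lambda(\theta'))/2$. After one step the difference is $\Delta+\eta W$, where
\[
W=\bar H\Delta-\bar\lambda\Delta-\big(\lambda(\theta)-\lambda(\theta')\big)\bar\theta+\eta\big(R(\theta)-R(\theta')\big),\qquad\norm W\le\Lambda\norm\Delta.
\]
Set $b=6-\bar\lambda$, which is at least $3\varepsilon/4$ by \eqref{eq:lam}. By \eqref{eq:six} and \eqref{eq:gap},
\[
|W_\parallel-b\Delta_\parallel|\le(\zeta+\Lambda\nu+\Lambda\eta)\norm\Delta,\qquad
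\ip{\Delta}{W}\le(b+3\zeta+\Lambda\eta)\norm\Delta^2-\varepsilon\norm{\Delta_\perp}^2.
\]
If $\nu$ and $\eta$ are small enough in terms of $\varepsilon$ and $\beta$, Lemma \ref{lem:cone} applies with $\gamma=\varepsilon$.

Fix $\omega$ in \eqref{eq:init}, and suppose that the trajectories from two values $m_0,m_0'$ stay in the band for $0\le t\le T$. By induction,
\[
e^{\varepsilon\eta T/4}\,|m_0-m_0'|\le|m_T-m_T'|\le1.
\]
The set of such initial values thus has diameter at most $e^{-\varepsilon\eta T/4}$. Integrating over $\omega$, the probability of staying in the band up to time $T$ is at most $\sqrt d\,e^{-\varepsilon\eta T/4}$. This is at most $p$ for $T=\lceil4\log(\sqrt d/p)/(\varepsilon\eta)\rceil$.

\subsection{Concluding the argument}

\begin{proof}[Proof of Theorem \ref{thm:time}]
\emph{Upper bound.}
Dividing the first bound of Lemma \ref{lem:perp} by $\norm u$ and letting $\theta\to\ts$ from an arbitrary tangent direction gives $\norm{V(\ts)}\le\rho$. Suppose that an iterate has left the band, say with $m\ge\nu$. Then $\norm{\theta-\ts}^2\le2\norm u^2$, so $\norm{V(\theta)}^2\le2\rho^2+\Lambda^2\norm u^2$. By \eqref{eq:drift}, $V_\parallel\ge\zeta\norm u^2/2-\rho^2/(2\zeta)$. For small $\eta$, the next overlap therefore satisfies
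\[
m^+=\frac{m+\eta V_\parallel}{\sqrt{1+\eta^2\norm V^2}}\ge m+\eta V_\parallel-\eta^2\norm V^2\ge m+\frac{\eta\zeta}4\norm u^2-\frac{\eta\rho^2}\zeta.
\]
Since $\norm u^2\ge1-m$,
\[
1-m^+\le\Big(1-\frac{\eta\zeta}4\Big)(1-m)+\frac{\eta\zeta}4\cdot\frac{4\rho^2}{\zeta^2}.
\]
As $4\rho^2/\zeta^2\le1/4\le1-\nu$, the region $\{m\ge\nu\}$ is invariant. After $j$ further steps, $1-m\le e^{-\eta\zeta j/4}+C/\delta$. Together with the escape bound, this proves \eqref{eq:upper}.

\emph{Lower bound.}
Let $\tilde\theta_0=\omega$, and let $\tilde\theta_{t+1}$ be the normalization of $\tilde\theta_t+\eta V(\tilde\theta_t)_\perp$. These vectors are orthogonal to $\ts$ and depend only on $\omega$ and $(y_i,g_i)_i$. Put
\[
\xi_t=V(\tilde\theta_t)_\parallel=\frac1n\sum_iy_iz_i\,\sigma'(\ip{g_i}{\tilde\theta_t}).
\]
Given $\omega$ and $(|z_i|,g_i)_i$, the signs of the $z_i$ are independent and uniform. Averaging over them first,
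\[
\E\xi_t^2\le\frac4{n^2}\,\E\big[\max_iz_i^6\big]\;\E\Big\|\sum_ig_ig_i^\top\Big\|\le\frac{C\log^3n}{n}\le\frac{C\log^3d}{d}.
\]
Normalization is $1$-Lipschitz on vectors of norm at least one. Hence, on the event \eqref{eq:gap},
\[
\norm{\theta_{t+1}-\tilde\theta_{t+1}}\le(1+\eta\Lambda)\norm{\theta_t-\tilde\theta_t}+\eta|\xi_t|.
\]
For $t\le T':=\lfloor\log d/(8\Lambda\eta)\rfloor$, this gives $|m_t|\le d^{1/8}\big(2|m_0|+\eta\sum_{s<T'}|\xi_s|\big)$. The expression in parentheses has mean at most $Cd^{-1/2}\log^{5/2}d$. By Markov's inequality, it is at most $d^{-3/8}$ with probability $1-Cd^{-1/9}$. This proves \eqref{eq:lower}.

\emph{The flow.}
The constants above do not depend on $\eta$. By Fatou's lemma, with probability at least $1-p-Cd^{-c}$, both bounds hold for infinitely many step sizes $\eta=1/j$. For each fixed $s$, the iterates $\theta_{\lfloor s/\eta\rfloor}$ and $\theta_{\lceil s/\eta\rceil}$ converge to $\theta(s)$ as $\eta\to0$. So the bounds pass to the flow.
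\end{proof}

\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

\subsection{Uniform concentration with $O(Md)$ samples}

\begin{lemma}\label{lem:conc}
For all $A\ge1$ and $\zeta>0$ there is $C$ with the following property. Let $M\ge C$ and $n\ge CMd$. Let $k:\R^2\to\R$ be measurable, satisfy $|k(h,z)|\le A\min\{M,h^2+z^2\}$, and agree with a quadratic form $Q$ on $[-\sqrt M,\sqrt M]^2$. Then, with probability at least $1-Ce^{-d}$,
\[
\sup_{\norm\theta\le2}\Big\|\frac1n\sum_ik(h_i,z_i)x_ix_i^\top-\E\big[Q(\ip{x}{\theta},\ip{x}{\ts})\,xx^\top\big]\Big\|\le\zeta.
\]
\end{lemma}

\begin{proof}
By homogeneity, $|Q(h,z)|\le A(h^2+z^2)$ everywhere. Take a large constant $B\le M$, and let $\psi(h,z)$ be $Q$ evaluated after clipping both arguments to $[-\sqrt B,\sqrt B]$. Then $\psi$ is Lipschitz, $|\psi|\le2AB$, and
\[
|k-\psi|(h,z)\le4A\big(w(h)+w(z)\big),\qquad w(h)=\min\{h^2,M\}\one\{h^2>B\}.
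\]
By Cauchy--Schwarz and the Gaussian tail bound, $\norm{\E[(Q-\psi)xx^\top]}\le\zeta/3$ for all $\norm\theta\le2$, once $B$ is large.

\emph{The tail part.}
For $S\subseteq\{1,\dots,n\}$ with $|S|=pn\ge1$, let $X_S$ be the matrix of the corresponding rows. Apply (G1) with $t^2=2d+4pn\log(e/p)$. There are at most $(e/p)^{pn}$ sets of this size, and $p\log(e/p)\le Cp^{3/4}$. A union bound shows that, with probability at least $1-e^{-d}$,
\[
\norm{X_S}^2/n\le C_0(\delta^{-1}+p^{3/4})\qquad\text{for all }S,
\]
where $C_0$ is numerical. Now let $\norm\theta\le2$, $b>0$ and $S=\{i:h_i^2>b\}$. Then $bp\le4\norm{X_S}^2/n$. So either $p^{3/4}\le\delta^{-1}$ or $p^{1/4}\le8C_0/b$. In both cases $\norm{X_S}^2/n\le C_1(\delta^{-1}+b^{-3})$, with $C_1$ numerical. Since $w(h)=B\one\{h^2>B\}+\int_B^M\one\{h^2>b\}\,db$,
\[
\sup_{\norm\theta\le2}\Big\|\frac1n\sum_iw(h_i)x_ix_i^\top\Big\|\le2C_1\Big(\frac M\delta+\frac1{B^2}\Big).
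\]
The supremum includes $\theta=\ts$. Hence $\norm{\En[(k-\psi)xx^\top]}\le\zeta/3$ uniformly, when $B$ and $\delta/M$ are large.

\emph{The bounded part.}
Fix $B$. It remains to show that $\norm{(\En-\E)[\psi xx^\top]}\le\zeta/3$ uniformly. It suffices to bound $|(\En-\E)[\psi\ip{x}{v}^2]|$ by $\zeta/6$ for $v$ in a $1/4$-net of $\Sph$ of size $9^d$.

Replacing $\ip{x}{v}^2$ by $\min\{\ip{x}{v}^2,\tau\}$ costs at most $2AB(\En+\E)(\ip{x}{v}^2-\tau)_+$, which does not depend on $\theta$. For a large constant $\tau$, Bernstein's inequality bounds this cost by $\zeta/18$ with probability $1-2e^{-cn}$. The function $\psi\min\{\ip{x}{v}^2,\tau\}$ is bounded. On the event $\norm X\le2\sqrt n$, its empirical and population means are Lipschitz in $\theta$, with a constant depending only on $A,B,\tau$. So, at a further cost $\zeta/18$, we may restrict $\theta$ to a net of size $e^{C_2d}$, where $C_2=C_2(A,\zeta)$. At each pair of net points, Hoeffding's inequality bounds the deviation by $\zeta/18$ with probability $1-2e^{-cn}$. A union bound finishes the proof when $n/d$ is large.
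\end{proof}

Let $\mathcal G_0$ be the population gradient for the untruncated quadratic, and let $\Xi$ be the error:
\[
\mathcal G_0(\theta)=\E[2h(h^2-z^2)x]=(6\norm\theta^2-2)\theta-4m\ts,\qquad\Xi=\widehat{\mathcal G}-\mathcal G_0.
\]

\begin{lemma}\label{lem:xi}
Fix $\zeta>0$, and let the constant $C$ in Theorem \ref{thm:strong} be large enough. With probability at least $1-Ce^{-d}$,
\begin{equation}\label{eq:xi}
\norm{\Xi(\theta)}\le\zeta\min\{\norm\theta,\norm{\theta-\ts},\norm{\theta+\ts}\}\qquad(\norm\theta\le2),
\end{equation}
and $\Xi$ is $\zeta$-Lipschitz on the centered ball of radius $2$ in case (a), and of radius $d^{-1/2}$ in case (b).
\end{lemma}

\begin{proof}
Let $f(h,z)=(\sigma(h)-\sigma(z))\sigma'(h)$, which equals $2h(h^2-z^2)$ on $[-\sqrt M,\sqrt M]^2$. Both truncations are even and satisfy the first two bounds in \eqref{eq:props}. So, for $s\in\{0,\pm1\}$, we can write $f=(h-sz)k_s$, where $k_s$ satisfies the hypotheses of Lemma \ref{lem:conc} with $A=8$. The quadratic forms are $Q_0=2(h^2-z^2)$ and $Q_{\pm1}=2h(h\pm z)$. Then
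\[
\Xi(\theta)=\big(\En[k_sxx^\top]-\E[Q_sxx^\top]\big)(\theta-s\ts),
\]
and \eqref{eq:xi} follows.

In case (a), apply Lemma \ref{lem:conc} also to $k=\partial_hf=\sigma'(h)^2+(\sigma(h)-\sigma(z))\sigma''(h)$, for which $Q=6h^2-2z^2$. This bounds the Jacobian of $\Xi$ by $\zeta$. In case (b), apply it to $k=(6h^2-2\sigma(z))\one\{h^2\le M\}$. As $n\le e^d$, we have $\max_i\norm{x_i}\le3\sqrt d$ with probability at least $1-e^{-d}$. For $\norm\theta\le d^{-1/2}$, all $h_i^2$ are then at most $9<M$, so the Jacobian of $\widehat{\mathcal G}$ is again $\En[kxx^\top]$.
\end{proof}

We work on this event with $\zeta=10^{-6}$, and take $\eta$ below a small numerical constant.

\subsection{Escape from the equator}

Write $r=\norm\theta$ and $\mu=m/r$, and mark the next iterate by a superscript $+$. For $0<r\le2$, \eqref{eq:xi} gives $\norm{\widehat{\mathcal G}(\theta)}\le27r$ and
\begin{equation}\label{eq:norm}
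(r^+)^2=r^2\big(1+2\eta(2+4\mu^2-6r^2+\xi)\big),\qquad|\xi|\le1/100.
\end{equation}
The norm decreases when $r^2\ge2$, increases when $r^2\le1/4$, and changes by a factor $1+O(\eta)$ per step. Hence
\begin{equation}\label{eq:range}
\min\{r_0,1/4\}\le r_t\le2\qquad\text{for all }t.
\end{equation}
Call $\{|\mu|\le1/300\}$ the band. In the band, \eqref{eq:norm} gives $r^+\le e^{2.1\eta}r$. It also gives $(r^+)^2\le(1-\eta)r^2$ when $r^2\ge0.45$. So a trajectory that has stayed in the band up to a time $t\ge C/\eta$ has $r_t^2\le1/2$.

Let $\theta,\theta'$ be in the band and in the ball on which $\Xi$ is Lipschitz, with norms $r,r'$. With $\Delta=\theta-\theta'$ and $\bar\theta=(\theta+\theta')/2$, the difference after one step is $\Delta+\eta W$, where
\[
W=(2-3r^2-3r'^2)\Delta-12\ip{\bar\theta}{\Delta}\bar\theta+4\Delta_\parallel\ts-\Xi(\theta)+\Xi(\theta').
\]
Put $b=6-3r^2-3r'^2$. Since $\norm{\bar\theta}\le2$ and $|\bar\theta_\parallel|\le2/300$,
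\[
\norm W\le75\norm\Delta,\qquad|W_\parallel-b\Delta_\parallel|\le(0.16+\zeta)\norm\Delta,\qquad\ip{\Delta}{W}\le(b+\zeta)\norm\Delta^2-4\norm{\Delta_\perp}^2.
\]
So Lemma \ref{lem:cone} applies with $\gamma=4$ and $\Lambda=75$. Consider two trajectories that share $\omega$ in \eqref{eq:init} and stay in the band for $0\le t\le T$. Provided they remain in the Lipschitz ball,
\begin{equation}\label{eq:grow}
|m_0-m_0'|\exp\Big(\eta\sum_{t<T}(b_t-2)\Big)\le|m_T-m_T'|\le\max\{r_T,r_T'\}.
\end{equation}

In case (a), the proviso holds by \eqref{eq:range}. We have $b_t\ge-18$ always, and $b_t\ge3$ for $t\ge C/\eta$. Thus $|m_0-m_0'|\le Ce^{-\eta T}$. The probability of staying in the band is at most $C\sqrt d\,e^{-\eta T}/r_0$, which is at most $d^{-2}$ for $T=\lceil C\eta^{-1}\log(d/r_0)\rceil$.

In case (b), take $T=\lceil3\eta^{-1}\log d\rceil$. For $t\le T$, both norms are at most $r_0e^{2.1\eta T}\le2d^{-0.7}\le d^{-1/2}$. So the proviso holds and $b_t-2\ge3.1$. Then \eqref{eq:grow} gives $|m_0-m_0'|\le r_0e^{-\eta T}$. The probability of staying in the band is at most $\sqrt d\,e^{-\eta T}\le d^{-2}$.

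\subsection{Concluding the argument}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
With probability at least $1-d^{-2}-Ce^{-d}\ge1-2d^{-2}$, Lemma \ref{lem:xi} holds and the trajectory leaves the band within $C\eta^{-1}\log(d/r_0)$ steps. By symmetry, assume that it leaves with $\mu>1/300$. The rest of the proof is deterministic.

\emph{The angle.}
Let $\tau=\norm u/m$ and $\alpha=1+\eta(2-6r^2)\in[1/2,3/2]$. When $\mu\ge1/300$, we have $\norm{\Xi(\theta)}\le300\zeta m$. Hence $m^+\ge(\alpha+3\eta)m$ and $\norm{u^+}\le\alpha\norm u+300\zeta\eta m$, so
\[
\tau^+\le(1-\eta)\tau+600\zeta\eta.
\]
The region $\{\mu\ge1/300\}$ is therefore invariant. After $C/\eta$ further steps, $\tau\le1/100$ at all times.

\emph{The norm.}
From then on $\mu^2\ge1-10^{-4}$, and \eqref{eq:norm} becomes
\[
(r^+)^2=r^2\big(1+12\eta(1-r^2+\xi')\big),\qquad|\xi'|\le1/500.
\]
Outside $[0.99,1.01]$, the value $r^2$ moves towards this interval by a factor at least $1+c\eta$ per step. It cannot jump over the interval, because each step changes it by $O(\eta)$. By \eqref{eq:range}, it enters the interval within $C\eta^{-1}\log(4/r_0)$ steps. At that time, $\norm{\theta-\ts}\le|r-1|+\tau\le1/20$.

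\emph{Local contraction.}
On the ball $\norm{\theta-\ts}\le1/20$, the Jacobian of $\mathcal G_0$ satisfies
\[
(6r^2-2)I+12\theta\theta^\top-4\ts(\ts)^\top\succeq\big(6r^2-2-4\norm{\theta\theta^\top-\ts(\ts)^\top}\big)I\succeq3I.
\]
Since $\mathcal G_0(\ts)=0$, \eqref{eq:xi} gives $\ip{\widehat{\mathcal G}(\theta)}{\theta-\ts}\ge2\norm{\theta-\ts}^2$ and $\norm{\widehat{\mathcal G}(\theta)}\le75\norm{\theta-\ts}$ on this ball. Therefore
\[
\norm{\theta^+-\ts}^2\le(1-4\eta+75^2\eta^2)\norm{\theta-\ts}^2\le(1-\eta)\norm{\theta-\ts}^2.
\]
The ball is invariant, and it is reached within $C\eta^{-1}\log(d/r_0)$ steps in total. This proves the theorem.
\end{proof}

\end{document}
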